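# LIMITS OF DISCRETE *P*-VALUES FOR MODEL CHECKING

Claude

*Autonomous unpublished manuscript*

A *P*-value for a continuous model ought to approximate a *P*-value for the data as actually recorded. For the full data, we give a necessary and sufficient condition for this to hold under every discretization into cells of equal volume. We then extend the approximation to discrepancy statistics of any dimension, with no smoothness required of the density. The limit is an invariant *P*-value which, in general, differs from the one proposed by Evans and Jang.

**1. Introduction.** Suppose that $X$ has distribution $P$, with density $f$ on $R^k$, and that we want to know whether an observed $x_0$ is surprising. A measurement reports only the cell $B_n(x_0)$ of some partition that contains $x_0$. Ranking the cells by their probabilities gives the *P*-value

$$(1)\qquad \pi_n(x_0)=\sum_{\{B\,:\,P(B)\le P(B_n(x_0))\}}P(B).$$

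For small cells of equal volume, one expects this to be close to

$$(2)\qquad \pi(x_0)=P(f(X)\le f(x_0)).$$

Theorem 1 of Evans and Jang [5], for whose proof they refer to [4], asserts that (1) converges to (2). It assumes a bounded, contented (Jordan measurable) sample space and nested partitions into nicely shrinking rectangles. The density must be continuous, have contented preimages of intervals, and be locally constant at almost every point of the level set of $x_0$.

Models are usually checked through a discrepancy statistic $T$. For this case, [5] proposes

$$(3)\qquad P\big(f_T^*(T(X))\le f_T^*(T(x_0))\big),\qquad f_T^*(t)=\int_{T^{-1}\{t\}}f\,d\nu_t,$$

where $\nu_t$ is volume measure on the fibre $T^{-1}\{t\}$. The argument for (3) is that it removes volume distortion. No limit theorem is given for it unless $T$ is 1–1, and we know of no later one.

We strengthen Theorem 1 of [5] in two ways. First, Theorem 2 replaces its hypotheses by a necessary and sufficient condition. The cells may have any shape, and $f$ need be continuous only at $x_0$. This also reveals a boundary case in which the statement in [5] fails.

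Second, we extend (1) to a discrete *P*-value based on $T$ that is exactly valid and exactly invariant. Theorem 3, our main result, shows that for rounded data its limit is

$$(4)\qquad P\big(g_T(T(X))\le g_T(T(x_0))\big),\qquad g_T(t)=\int_{T^{-1}\{t\}}f\,\omega\,d\nu_t.$$

Here $\omega(x)$ is the sum of the absolute values of the maximal minors of an orthonormal basis for the tangent space of the fibre at $x$. We show that (3) and (4) agree for all densities exactly when $\omega$ is constant, and that (3) is the limit when the grid is randomly oriented.

The weight $\omega$ is known in geometry. It occurs in the count of cells cut by a hyperplane in [1], and it is the weight for a cube in the anisotropic Minkowski content studied in [7]. That content corresponds to averaging over the position of the grid, whereas our grid is fixed. Our fibres may also be unbounded or singular, and $f$ is only integrable. We use Dempster's upper probability [3] and two classical devices: counting regions by their lowest vertices, and passing to integrable functions through a maximal inequality.

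The limit theorems are proved in Section 2. Section 3 applies them to location-scale models, and Section 4 concludes.

**2. The limiting *P*-value.** We use the following standard fact throughout.

LEMMA 1. *If $Y_n\to Y$ in probability and $c_n\to c$, then $P(Y<c,Y_n>c_n)\to0$ and $P(Y>c,Y_n\le c_n)\to0$. If $Y$ has a continuous distribution function $G$ and $Y_n$ has distribution function $G_n$, then $G_n(Y_n)\to G(Y)$ in probability.*

PROOF. For every $\eta>0$, each of the two probabilities has upper limit at most $P(0<|Y-c|<\eta)$, and this tends to 0 with $\eta$. If $G$ is continuous, it follows that $G_n\to G$ pointwise, hence uniformly. □

We begin with the full data. Let $\mu_k$ denote volume. A *discretization* is a sequence of partitions of $R^k$ into Borel cells such that the cells of the $n$th partition have a common positive volume and the supremum of their diameters tends to 0. The partitions need not be nested.

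Put $c=f(x_0)$ and $L=\{f=c\}$. Let $S_-$ be the set of points all of whose neighborhoods meet $\{f<c\}$ in positive volume, and define $S_+$ in the same way from $\{f>c\}$. For continuous $f$, these are the closures of the two sets. Define

$$\Delta=\begin{cases}P(L),&x_0\in S_-,\\ P(L\cap S_+),&x_0\notin S_-.\end{cases}$$

THEOREM 2. *Let $f$ be any density on $R^k$ that is continuous at $x_0$. For every discretization,*

$$\pi(x_0)-\Delta\le\liminf_n\pi_n(x_0)\le\limsup_n\pi_n(x_0)\le\pi(x_0),$$

*and for some discretization $\pi_n(x_0)\to\pi(x_0)-\Delta$. Hence (1) converges to (2) for every discretization if and only if $\Delta=0$.*

PROOF. Put $f_n(x)=P(B_n(x))/\mu_k(B_n(x))$ and $c_n=f_n(x_0)$, so that $c_n\to c$. Averaging over cells is a contraction of $L^1(\mu_k)$, and it converges to the identity on continuous functions of compact support. Thus $f_n\to f$ in $L^1(\mu_k)$, and so in $P$-probability. Lemma 1 gives

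$$(5)\qquad \pi_n(x_0)=P(f<c)+P(L\cap\{f_n\le c_n\})+o(1).$$

This proves the upper bound, and the lower bound when $x_0\in S_-$. If $x_0\notin S_-$, then $c_n\ge c$ eventually, while each $x\notin S_+$ has $f_n(x)\le c$ eventually. The lower bound again follows from (5).

For attainment, let $A=L$ if $x_0\in S_-$ and $A=L\cap S_+$ otherwise. It suffices to arrange that $P(A\cap\{f_n\le c_n\})\to0$. Divide $R^k$ into cubes of side $1/n$, with $x_0$ interior to a cube $K_0$. We cut each cube into $m^k$ cells of volume $v=(mn)^{-k}$, where $m=m(n)$ is large.

Suppose that $x_0\in S_-$. Choose a finite family $\mathcal K$ of cubes with total probability above $1-1/n$. For large $m$, we can let $B_n(x_0)$ consist of $x_0$ and a subset of $K_0\cap\{f<c\}$, so that $c_n<c$. For each $K\in\mathcal K$, place as many disjoint cells as possible inside $K\cap L\setminus\{x_0\}$. On these cells $f_n=c>c_n$.

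Suppose that $x_0\notin S_-$. A cube whose interior meets $S_+$ meets $\{f>c\}$ in positive volume. Choose a finite family $\mathcal K$ of such cubes, excluding $K_0$, that covers $A\setminus K_0$ up to probability $1/n$. For $K\in\mathcal K$, the mean $a_K$ of $f$ over $K\cap\{f\ge c\}$ exceeds $c$. By Lyapunov's theorem ([9], Theorem 5.5), a finite nonatomic $R^2$-valued measure has convex range. Applying this repeatedly to $(\mu_k,P)$, we fill $K\cap\{f\ge c\}$, apart from volume less than $v$, with cells on which $f_n=a_K$. Cut $K_0$ into congruent subcubes. By continuity at $x_0$, we have $c_n<a_K$ for all $K\in\mathcal K$ when $m$ is large.

In both cases, cut the rest of each cube into cells arbitrarily, attaching any null remainder to a cell of that cube. Then

$$P(A\cap\{f_n\le c_n\})\le P(K_0)+1/n+cv\,\#\mathcal K,$$

which tends to 0 if $m(n)$ grows fast enough. □

Under the hypotheses of [5], $f$ is constant near $P$-almost every point of $L$, so $P(L\cap S_+)=0$. Theorem 2 therefore gives their conclusion unless $P(L)>0$ and $x_0\in S_-$. In that remaining case, (5) shows that their conclusion holds exactly when $c_n\ge c$ for all large $n$. This can fail.

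EXAMPLE 1 (The edge of a plateau). Let $f(x)=(18/5)\min(x,1/3)$ on $(0,1)$, take $x_0=1/3$, and use the dyadic intervals of length $2^{-n}$. All the hypotheses printed in Theorem 1 of [5] hold. Since $x_0$ is interior to its cell, $c_n<c$ for every $n$. Thus (1) converges to $P(X<1/3)=1/5$, although (2) equals 1.

We turn to a discrepancy statistic $T$, defined on an open set $\mathcal X$ with $P(\mathcal X)=1$. Using the probability function of $T$ evaluated at the rounded data is not satisfactory. For instance, $x_1+\sqrt2x_2$ is 1–1 on a square lattice, so the result would be (1), and $T$ would play no role.

What a recorded cell $B$ tells us is that the statistic lies in $T(B)$, by which we mean $T(B\cap\mathcal X)$. So the probability of obtaining a record consistent with the value $t$ is

$$p_n(t)=P\big(t\in T(B_n(X))\big).$$

This is the upper probability of $\{t\}$ in the sense of [3]. Since the exact value of $T$ is not seen, we average over the observed cell and put

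$$(6)\qquad Q_n(B)=E\big(p_n(T(X))\mid X\in B\big),\qquad \pi_n^T(x_0)=P\big(Q_n(B_n(X))\le Q_n(B_n(x_0))\big).$$

Cells of probability zero are ignored.

If $T$ is 1–1, then $Q_n(B)=P(B)$ and (6) is (1). If $T$ is constant on cells, then $p_n$ is its probability function and (6) is the discrete *P*-value from which [5] starts. In all cases, (6) depends only on the recorded cell and satisfies $P(\pi_n^T(X)\le\alpha)\le\alpha$. It is also unchanged by 1–1 transformations of $T$.

From now on the data are *rounded*: the cells are the half-open cubes of a grid parallel to the axes, with side $h=h_n\to0$. The origin of the grid may depend on $n$. We let $T$ take values in an $l$-dimensional $C^1$ submanifold $\mathcal T$ of a Euclidean space, where $1\le l\le k$, and write $\tau$ for volume measure on $\mathcal T$.

Where $T$ is $C^1$ of rank $l$, and for an $l$-element set $I\subset\{1,\dots,k\}$, let $D_I(x)$ be the $l$-volume spanned by the vectors $\partial T/\partial x_i$, $i\in I$. When $\mathcal T=R^l$, this is the absolute value of a minor of $dT(x)$. Put

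$$D=\sum_I D_I,\qquad J_T=\Big(\sum_I D_I^2\Big)^{-1/2},\qquad \omega=DJ_T.$$

Complementary minors of an orthogonal matrix agree up to sign. Hence $D_IJ_T$ is the Jacobian of the projection of the fibre onto the coordinates outside $I$, and $\omega$ is the weight described after (4). In particular, $\omega$ depends only on the fibres, so (4) is invariant under diffeomorphisms of $\mathcal T$.

Call such a point $x$ *regular* if each $D_I$ is either positive at $x$ or identically zero near $x$. The regular points form an open set.

THEOREM 3. *Let $f$ be any density on $\mathcal X$, and suppose that:*

(i) *$T$ is $C^1$ of rank $l$ on an open set $U\subset\mathcal X$ with $P(U)=1$;*

(ii) *there are $\delta>0$, $s>l$ and a continuous $M:\mathcal X\to[1,\infty)$ with $E(M(X)^s)<\infty$ such that $\|T(y)-T(x)\|\le M(x)\|y-x\|$ whenever $x,y\in\mathcal X$ and $\|y-x\|\le\delta$.*

*Then $h^{-l}Q_n(B_n(X))\to g_T(T(X))$ in probability, where fibre integrals are taken within $U$. The convergence is almost sure if, in addition,*

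(iii) *$P$-almost every point of $U$ is regular.*

*If $g_T(T(X))$ has no atoms, then (6) converges to (4) in $P$-probability under* (i)–(ii), *and for $P$-almost every $x_0$ under* (i)–(iii). *With or without atoms, under* (i)–(iii) *and for $P$-almost every $x_0$, all limit points of (6) lie between (4) and its version with a strict inequality.*

Condition (ii) holds for every $f$ when $T$ is Lipschitz, and it also allows the singularities created by studentizing. Condition (iii) holds when $T$ is real analytic on $U$, since each $D_I^2$ is then analytic and, on each component, vanishes either identically or on a null set. So the theorem covers piecewise analytic statistics that satisfy (i) and (ii).

The proof needs two lemmas. For a function $\phi$ on $\mathcal X$, write

$$q_n\phi(t)=h^{-l}\int\phi(x)1\{t\in T(B_n(x))\}\,dx,\qquad q\phi(t)=\int_{U\cap T^{-1}\{t\}}\phi\,\omega\,d\nu_t,$$

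so that $q_nf=h^{-l}p_n$ and $qf=g_T$. The coarea formula ([6], Section 3.2) states that $\int_U\phi\,dx=\int\int_{U\cap T^{-1}\{t\}}\phi J_T\,d\nu_t\,\tau(dt)$ for $\phi\ge0$. Thus the law $P_T$ of $T(X)$ has a density $f_T$ with respect to $\tau$, and

$$(7)\qquad \int q\phi\,d\tau=\int_U\phi D\,dx.$$

Under (ii), $D\le\binom klM^l$, so $g_T$ is finite almost everywhere.

LEMMA 4. *Let $\phi$ be continuous with compact support in $U$. Then $q\phi$ is bounded and continuous, $q_n\phi$ is uniformly bounded for large $n$, and $q_n\phi\to q\phi$ in $L^1(\tau)$. If all points of the support of $\phi$ are regular, then the convergence is uniform outside a $\tau$-null set.*

PROOF. We may assume that $\phi\ge0$. Fix $\varepsilon>0$ and $\bar x\in U$. We first treat $\phi$ supported in a small open ball $V$ about $\bar x$. Using a chart, regard $T$ as $R^l$-valued near $\bar x$. Then $\tau$ has a continuous positive density $\rho$, and $D_I=\rho(T)|\det dT_I|$, where the subscript $I$ selects columns.

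Let $\mathcal I=\{I:D_I(\bar x)>0\}$. For $I\in\mathcal I$, $j\notin I$ and a matrix $A$ near $dT(\bar x)$, let $e_{Ij}(A)$ be the unique vector in $\ker A$ whose $j$th coordinate is 1 and whose other coordinates outside $I$ are 0. Choose $w\in R^k$ so that every $\langle w,e_{Ij}(dT(\bar x))\rangle$ is nonzero, and let $\sigma_{Ij}$ be its sign.

Let $\mathcal A$ be a ball of matrices about $dT(\bar x)$ on which the $A_I$, $I\in\mathcal I$, stay invertible and these signs do not change. Take $V$, with closure inside the region where the chart applies, so small that $dT(V)\subset\mathcal A$ and $\sum_{I\notin\mathcal I}D_I\le\varepsilon D$ on $V$. If $\bar x$ is regular, arrange that this sum vanishes on $V$.

If $z,z'\in V$ and $T(z)=T(z')$, then $z'-z$ lies in the kernel of $A=\int_0^1dT(z+u(z'-z))\,du\in\mathcal A$. Therefore, for each $I\in\mathcal I$,

$$(8)\qquad z'-z=\sum_{j\notin I}(z_j'-z_j)\,e_{Ij}(A).$$

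So $\Psi_I(x)=(T(x),x_{I^c})$ is 1–1 on $V$, and hence a diffeomorphism onto an open set. Let $\phi_I=\phi\circ\Psi_I^{-1}$, extended by zero. By the formula for the Jacobian of the projection,

$$\tilde q(t):=\sum_{I\in\mathcal I}\int\phi_I(t,y)\,dy=\int_{T^{-1}\{t\}}\phi J_T\sum_{I\in\mathcal I}D_I\,d\nu_t\ge(1-\varepsilon)q\phi(t).$$

When $\bar x$ is regular, $\tilde q=q\phi$. For any one $I\in\mathcal I$, we also have $q\phi(t)=\int(\phi D/D_I)\circ\Psi_I^{-1}(t,y)\,dy$, so $q\phi$ is continuous with compact support.

Take $n$ so large that every cell meeting the support of $\phi$ has its closure in $V$. For $x$ in that support, $t\in T(B_n(x))$ forces $\|T(x)-t\|\le Ch$ for a constant $C$. The change of variables $\Psi_I$ shows that such $x$ occupy volume $O(h^l)$, so $q_n\phi$ is uniformly bounded. Writing $\bar\phi(B)$ for the mean of $\phi$ over $B$, we have

$$q_n\phi(t)=h^{k-l}\sum_{\{B\,:\,t\in T(B)\}}\bar\phi(B).$$

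We now count the cells in this sum. Let $F(z)$ be the set of $j$ for which $z_j$ is not a grid value. The points with $\#F(z)<l$ for some $n$ lie in countably many affine subspaces of dimension less than $l$. So those in $V$ have a null image $N$ under $T$.

Fix $t\notin N$. Call $z\in V\cap T^{-1}\{t\}$ a *vertex of type* $I\in\mathcal I$ if $F(z)=I$. Since $t\notin N$, these are exactly the points $\Psi_I^{-1}(t,y)$ for which all coordinates of $y$ are grid values.

To such a vertex attach the cell $\beta(z)$ whose closure contains $z$ and which lies on side $\sigma_{Ij}$ of $z$ in each direction $j\notin I$. Near $z$, the fibre is a graph over the coordinates outside $I$, so it meets the interior of $\beta(z)$. By (8), $z$ is the unique minimizer of $\langle w,\cdot\rangle$ on $V\cap T^{-1}\{t\}\cap\overline{\beta(z)}$. Hence $\beta$ is 1–1 on the set of all vertices, and

$$(9)\qquad q_n\phi(t)\ge h^{k-l}\sum_{\text{vertices }z}\bar\phi(\beta(z))=\tilde q(t)+o(1)$$

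uniformly in $t\notin N$. For the last step, there are $O(h^{l-k})$ vertices and $\bar\phi(\beta(z))-\phi(z)\to0$ uniformly. What remains are Riemann sums for the uniformly continuous, compactly supported functions $\phi_I$.

Suppose that $\bar x$ is regular. If an index set $F$ contains no member of $\mathcal I$, then $dT_F$ has constant rank $\max_{I\in\mathcal I}\#(I\cap F)<l$ on $V$. By the rank theorem, the points of $V$ for which $F(z)$ is of this kind, for some $n$, have a null image. Add that image to $N$.

Now let $t\notin N$, $\bar B\subset V$ and $t\in T(B)$. Let $z$ minimize $\langle w,\cdot\rangle$ on the compact set $\bar B\cap T^{-1}\{t\}$, and choose $I\in\mathcal I$ with $I\subset F(z)$. Given $j\notin I$, move from $z$ along the fibre, changing coordinate $j$ in direction $-\sigma_{Ij}$ and fixing the other coordinates outside $I$. The initial velocity is $-\sigma_{Ij}e_{Ij}(dT(z))$, so $\langle w,\cdot\rangle$ decreases and the path must leave $\bar B$ at once. The coordinates of $z$ in $I$ are not grid values, so the path leaves through coordinate $j$. Thus $z_j$ is a grid value and $B$ lies on side $\sigma_{Ij}$ of $z$.

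It follows that $z$ is a vertex and $B=\beta(z)$. So equality holds in (9), which proves uniform convergence off $N$.

For general $\bar x$, we compare total masses instead. The set $h^{-1}T(B_n(x))$ lies within distance $o(1)$ of a translate of $dT(x)[0,1]^k$. This zonotope has volume $\sum_I|\det dT_I(x)|$; see [10]. So, on the support of $\phi$, the ratios $h^{-l}\tau(T(B_n(x)))$ are bounded and have upper limit at most $D(x)$. Fubini's theorem, Fatou's lemma and (7) give $\limsup_n\int q_n\phi\,d\tau\le\int q\phi\,d\tau$. Combining this with (9) and the identity $|a|=a+2\max(-a,0)$, we obtain

$$\limsup_n\int|q_n\phi-q\phi|\,d\tau\le2\varepsilon\int q\phi\,d\tau.$$

A finite partition of unity extends all these conclusions to the given $\phi$. Finally, let $\varepsilon\to0$. □

The next lemma controls the error made in replacing $f$ by such a $\phi$. Define

$$S\psi(t)=\sup_{r>0}\,r^{-l}\int|\psi(x)|\,1\{\|T(x)-t\|\le rM(x)\}\,dx.$$

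LEMMA 5. *If $\sum_m\int|\psi_m|M^s\,dx<\infty$, then $S\psi_m(t)\to0$ for $\tau$-almost every $t$.*

PROOF. Let $\int|\psi|M^s\,dx<\infty$. For $j\ge1$, let $\lambda_j$ be the image under $T$ of the measure $|\psi|1\{2^{j-1}\le M<2^j\}\,dx$. Writing $K(t,r)$ for a closed ball,

$$S\psi(t)\le\sum_{j\ge1}2^{jl}\sup_{r>0}r^{-l}\lambda_j(K(t,r)).$$

Choose $b$ with $\sum_{j\ge1}b2^{-j(s-l)}=1$. If $S\psi(t)>\eta>0$, then $\lambda_j(K(t,r))>\eta b2^{-js}r^l$ for some $j$ and $r$.

For each $j$, the balls satisfying this inequality have bounded radii. By the Vitali covering lemma, they are covered by the fivefold enlargements of a countable disjoint subfamily. Hence $\{S\psi>\eta\}$ is covered by balls whose radii satisfy

$$\sum_ir_i^l\le\frac{5^l}{\eta b}\sum_j2^{js}\lambda_j(\mathcal T)\le\frac{5^l2^s}{\eta b}\int|\psi|M^s\,dx.$$

The set on which $S\psi_m>\eta$ infinitely often can therefore be covered with $\sum r_i^l$ arbitrarily small. So it has $l$-dimensional Hausdorff measure zero. Let $\eta\to0$ along a sequence. □

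PROOF OF THEOREM 3. Let $U'$ be the set of regular points if (iii) holds, and $U$ otherwise. The measure $M^s\,dx$ is finite on compact subsets of $U'$. We can therefore choose continuous $\phi_m$, with compact support in $U'$, such that $\psi_m=f-\phi_m$ satisfies the hypothesis of Lemma 5. By (7), we also have $\sum_m\int|q\psi_m|\,d\tau<\infty$. Since $P_T\ll\tau$, it follows that

$$R_m(x):=(2\sqrt kM(x))^lS\psi_m(T(x))+|q\psi_m(T(x))|\to0$$

for $P$-almost every $x$.

Let $\sqrt kh\le\delta$. If $y\in B_n(x_0)\cap\mathcal X$ and $T(y)\in T(B_n(x))$, then (ii) gives

$$\|T(x)-T(x_0)\|\le\sqrt kh\,(M(x)+M(x_0))\le2\sqrt kh\,M(x_0)M(x).$$

So $|q_n\psi_m(T(y))|\le(2\sqrt kM(x_0))^lS\psi_m(T(x_0))$ for all $y\in B_n(x_0)\cap\mathcal X$.

Let $E_n$ denote conditional expectation given the cell, and put $Y_n=h^{-l}Q_n(B_n(\cdot))=E_n(q_nf\circ T)$. Then, almost surely,

$$|Y_n-g_T\circ T|\le R_m+E_n|(q_n\phi_m-q\phi_m)\circ T|+|E_n(q\phi_m\circ T)-q\phi_m\circ T|.$$

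Fix $m$ and let $n\to\infty$. The last term tends to 0 almost surely, because $q\phi_m\circ T$ is continuous. By Lemma 4, $q_n\phi_m-q\phi_m$ is uniformly bounded and tends to 0 in $\tau$-measure, hence in $P_T$-probability. So the middle term tends to 0 in $L^1(P)$. Under (iii), it tends to 0 almost surely, by the uniform convergence in Lemma 4.

Letting $m\to\infty$ proves both claims about $Y_n$. The claims about (6) follow from Lemma 1, taking $c_n=Y_n(x_0)$ for the pointwise statements. □

Theorem 3 also covers accuracy that varies over the sample space, a question left aside in [5]. Suppose that the rounding is applied to $\Phi(x)=(\Phi_1(x_1),\dots,\Phi_k(x_k))$, where the $\Phi_i$ are $C^1$ diffeomorphisms, and that the hypotheses hold in the new coordinates. By the coarea formula,

$$g_T(t)=f_T(t)\,E(D(X)\mid T(X)=t).$$

So the only change is that $D$ becomes $\sum_ID_I(x)\prod_{i\in I}|\Phi_i'(x_i)|^{-1}$.

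We next compare (3) and (4). Since $1\le\omega\le\binom kl^{1/2}$, the functions $f_T^*$ and $g_T$ are within a constant factor of each other. The *P*-values can nevertheless be far apart.

COROLLARY 6. *Let $T$ be $C^1$ of rank $l$ on $U$. If $\omega$ is constant, as it is when $l=k$ or $T$ is affine, then (3) equals (4) for every density on $U$. Otherwise, for each $\varepsilon>0$, there is a bounded density with compact support in $U$ for which, with positive probability, (3) equals 1 and (4) is less than $\varepsilon$.*

PROOF. The first claim is immediate. If $\omega$ is not constant then, since $\omega$ is continuous and $T$ is open, there are $x_1,x_2\in U$, $a>0$ and $\gamma>1$ with $T(x_1)\ne T(x_2)$, $\omega(x_1)<a$ and $\omega(x_2)>a\gamma$. Choose continuous $\psi_i\ge0$, positive at $x_i$, with compact supports in $U$ on which the respective bounds on $\omega$ persist.

By Lemma 4, $\psi_i^*=q(\psi_i/\omega)$ is continuous. Take disjoint compact neighborhoods $K_i$ of $T(x_i)$ on which $\psi_i^*>0$, and let

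$$f\propto\gamma1_{K_1}(T)\,\psi_1/\psi_1^*(T)+1_{K_2}(T)\,\psi_2/\psi_2^*(T).$$

Apart from the normalizing constant, $f_T^*$ equals $\gamma$ on $K_1$ and 1 on $K_2$, while $g_T<a\gamma$ on $K_1$ and $g_T>a\gamma$ on $K_2$. So, if $T(x_0)\in K_1$, then (3) is 1 and (4) is at most $P_T(K_1)$. This probability is positive, and is less than $\varepsilon$ when $K_1$ is small. □

There is, however, a measurement process that leads to (3).

COROLLARY 7. *Suppose that the grid is rotated by a uniformly distributed orthogonal matrix $O$, independent of $X$, and that the probabilities in $p_n$ and (6) refer to the pair $(O,X)$. If* (i) *and* (ii) *hold and $f_T^*(T(X))$ has no atoms, then (6) converges in probability to (3).*

PROOF. Lemma 4 applies for each value of $O$, with $\omega$ computed in the rotated coordinates. The bound on $q_n\phi$ used only the diameter of the cells, so it is uniform in $O$. For large $n$, these functions also vanish outside a fixed compact set. By dominated convergence, the $L^1(\tau)$ convergence persists after averaging over $O$.

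The orthogonal group is transitive on subspaces of dimension $k-l$, so the average of $\omega(x)$ is a constant $\kappa\ge1$. The proof of Theorem 3 now applies to the averaged operators, with $E_n$ conditioning on $O$ and the cell. It gives $h^{-l}Q_n(B_n(X))\to\kappa f_T^*(T(X))$ in probability, and Lemma 1 completes the proof. □

Symmetry of the model can have the same effect as a random orientation.

EXAMPLE 2 (A sum of squares). Let $X\sim N_k(0,I)$ and $T(x)=\|x\|^2$. Conditions (i)–(iii) hold with $\delta=1$ and $M(x)=1+2\|x\|$. Here $\omega(x)=\sum|x_i|/\|x\|$, and its mean over a sphere about the origin does not depend on the radius. Thus $g_T(t)\propto f_T^*(t)\propto t^{(k-1)/2}e^{-t/2}$. So the *P*-value proposed for this problem in [5] is the almost sure limit of (6).

**3. Model checking.** To check a parametric model, we need a limit that does not depend on the parameter. Let $x$ be a sample of size $k\ge3$ from a location-scale family with parameter $(\mu,\sigma)$. Put $r=\|x-\bar x1_k\|$ and $d=(x-\bar x1_k)/r$, where $\bar x$ is now the sample mean. Then $d$ lies on the unit sphere $\mathcal S$ of the subspace orthogonal to $1_k$.

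THEOREM 8. *Suppose that the family is generated by a bounded density. Let $T=H\circ d$, where $H:\mathcal S\to\mathcal T$ is real analytic and has rank $l$ at some point. Then* (i)–(iii) *hold for every $(\mu,\sigma)$, and (4) does not depend on $(\mu,\sigma)$. For $T=d$,*

$$(10)\qquad g_T(d)=k^{-1/2}f_T^*(d)\sum_{i<j}|d_i-d_j|.$$

PROOF. The set $\mathcal X=\{r>0\}$ is connected and $T$ is analytic on it, which gives (i) and (iii). Since $H$ is Lipschitz and $\|d(y)-d(x)\|\le2\|y-x\|/r(x)$, we can take $M=1+C/r$. The $k-1$ differences $X_i-X_1$ have a bounded joint density, so $P(r\le u)=O(u^{k-1})$. Thus $E(M^s)<\infty$ for $s<k-1$. As $l\le k-2$, condition (ii) holds.

The map $x\mapsto\mu1_k+\sigma x$ carries each fibre onto itself, preserves $\omega$ and multiplies $\nu_t$ by $\sigma^{k-l}$. Hence $g_T$ at $(\mu,\sigma)$ is $\sigma^{-l}$ times $g_T$ at $(0,1)$. Since $T$ is ancillary, (4) is free of the parameter.

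Finally, the fibres of $d$ are half-planes with orthonormal basis $k^{-1/2}1_k,\ d$. The minors of this basis are $\pm k^{-1/2}(d_i-d_j)$, which gives (10). □

For $k\ge4$, this covers both the Jarque–Bera statistic and the skewness–kurtosis pair studied in [5]. We can also avoid choosing a summary and use $d$ itself.

EXAMPLE 3 (Checking normality with all the residuals). Under the normal model, $d$ is uniform on $\mathcal S$ and $f_T^*$ is constant, by rotational symmetry. So (3) equals 1 for all data. By (10), however, (4) equals

$$P\Big(\sum_{i<j}|d_i-d_j|\le\sum_{i<j}|d_{0i}-d_{0j}|\Big),\qquad d_0=d(x_0).$$

On each of the $k!$ regions with a fixed ordering of the coordinates, the sum is a nonzero linear function of $d$. It therefore has no atoms, and this *P*-value is the almost sure limit of (6).

The sum is a constant multiple of Gini's mean difference divided by the sample standard deviation. So the limit is exactly the lower-tail *P*-value of D'Agostino's test of normality [2].

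The same argument applies to the $N(0,\sigma^2)$ model with $T(x)=x/\|x\|$ and $M(x)=1+2/\|x\|$. The fibres are now rays, so $\omega(x)=\sum|x_i|/\|x\|$. The limit is the lower-tail *P*-value of Geary's ratio [8], computed about the known mean.

**4. Conclusions.** For the full data, and a density continuous at $x_0$, the continuous *P*-value is the limit under every discretization exactly when $\Delta=0$. Otherwise, $\Delta$ is the largest possible limiting error.

For a discrepancy statistic, the discrete *P*-value (6) has an invariant limit, and this limit depends on how the fibres are inclined to the measurement grid. A randomly oriented grid gives the *P*-value (3) of Evans and Jang, while ordinary rounding gives (4). For the standardized residuals of a normal sample, the first is identically 1 and the second is a classical test. We have not treated rates of convergence, or *P*-values conditional on a sufficient statistic.
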